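# Identification of Quantum Causal Influences by the Chain Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal identification asks when observations, together with a known causal structure, determine the effects of interventions. Taking projective measurements as the quantum observations, Friend and Kissinger proved identifiability for a class of quantum and classical scenarios that extends the front-door criterion. Their proof reconstructs a channel, uses it to reconstruct a surrounding second-order process, and composes the two. We give a proof in which neither process is reconstructed. When every locus is measured and freshly prepared, the outcome probability is a product of three observed probabilities, which can be read off from the chain rule. All other interventions follow by linearity. The same argument applies to a larger class of circuits, and shows that the positivity hypothesis is unnecessary in the quantum case.

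## 1 Introduction

An experimenter who measures a system in a basis sends onward exactly the state that was found. An experimenter who intervenes can find one state and send onward another. Causal identification is the problem of predicting the second experimenter's statistics from those of the first, given the shape of the circuit on which both act. With hidden common causes this is not always possible, but there are useful sufficient conditions. Classical ones include Pearl's front-door criterion [6] and the criterion of Tian and Pearl [10], which Jacobs, Kissinger, and Zanasi [4] treated with string diagrams.

On the quantum side, Ried et al. [9] studied inference from projective measurements on two systems. Friend and Kissinger [3] then proved a quantum front-door criterion and, as their main result, a quantum version of Theorem 8.1 of [4]. Later work with Barrett [1] concerns Markovian models and more general observations. The only proof we know of the main result that covers the quantum case is the original one [3, Proposition 3], which has four steps:

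1. A diagrammatic calculation finds the generalized matrix elements of a mediating channel $g$.
2. A second calculation adjusts for $g$ to find those of the second-order process, or comb, around it.
3. Local process tomography recovers both processes.
4. The processes are composed using the compact structure of the theory.

Our proof evaluates the circuit once. Conditioning the hidden system on the first outcomes puts the value in chain-rule form, so that all of its factors are identified together and no adjustment is needed. We then expand the *known interventions* in a spanning set, instead of recovering and composing the *unknown processes*. Combs and compact structure are not used, and the only outside result needed is the spectral theorem. The whole proof consists of Propositions 1 and 2. Section 5 is an extension on which it does not depend.

The ingredients have precedents. Separating the value found at a node from the value sent onward is the node splitting of Richardson and Robins [8], and Bartels [2] derives the classical front-door formula from it using the product rule. Measure-and-prepare maps are a standard spanning set in multi-time tomography [5, 9], and expanding an identity wire in them is the wire cutting of Peng et al. [7]. The factorization behind our formula is the one behind [3, 4, 10]. Our contribution is a more direct route from that factorization to the quantum theorem.

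## 2 Preliminaries

We use one notation for both theories. A *quantum system* is the real vector space of Hermitian $d\times d$ matrices, and a *classical system* is the space of real diagonal $d\times d$ matrices. Systems combine by tensor product. A *state* is a positive semidefinite element of trace one. It is *pure* if it has rank one, so classical pure states are point distributions. A *channel* is a completely positive trace-preserving map, which classically is a stochastic matrix acting on diagonals.

By the spectral theorem, the pure states span the system. In particular, an element $\rho$ can be computed from the numbers $\operatorname{tr}(c\rho)$ for finitely many pure states $c$.

**Definition 1.** For pure states $s,t$ of a system, the *cut* $[s\to t]$ is the map that finds $s$ and prepares $t$:
$$[s\to t](\rho)=\operatorname{tr}(s\rho)\,t .$$

**Proposition 1.** *Every linear map $T$ from a system to itself is a real linear combination of cuts.*

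*Proof.* Take a basis $(H_i)$ of the system that is orthonormal for the trace inner product. Then $T(\rho)=\sum_i\operatorname{tr}(H_i\rho)\,T(H_i)$. Expand each $H_i$ and each $T(H_i)$ in pure states. ∎

## 3 Causal models and observation

We recall the setting of [3] in concrete terms. A *circuit with holes* is a finite acyclic diagram of boxes and wires, in which some wires have gaps called *loci*. A *model* assigns systems to the wires and channels to the boxes, either all quantum or all classical. Boxes without inputs are states, and final outputs are discarded by taking the trace. Filling each locus with a linear map gives a number, which depends linearly on each map.

**Definition 2.** Suppose there is no directed path from locus $C$ to locus $X$. The *interventional channel* from $X$ to $C$ sends a map $R$ to the unnormalized state arriving at $C$ when $R$ is placed at $X$ and identities are placed at the loci other than $X$ and $C$.

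The *observations* are projective measurements. We need only measurements in a basis, that is, in a family of orthogonal pure states summing to the identity. Classically this is ordinary observation of a variable. The outcome $s$ acts by $\rho\mapsto s\rho s$, which is the cut $[s\to s]$.

The observational data therefore include the values $P(s_1,\dots,s_n)$ of the circuit with $[s_j\to s_j]$ at its $j$th locus, for all pure states $s_j$. For each choice of bases, $P$ is an ordinary joint distribution, and we use the usual notation for its marginals and conditionals.

**Definition 3.** Regard a model as one process from the wires leaving the loci to the wires arriving at them. The model is *positive* if this process gives a strictly positive number on every non-zero state and non-zero effect. An interventional channel is *identifiable* if it can be computed from the observational data in every positive model of the circuit.

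The only consequence of positivity we use is that $P>0$.

## 4 Front-door scenarios with a covariate

The main result of [3] concerns the following circuit, read from bottom to top. Its loci are $X,A,B,C$, and the system $E$ is hidden.

```
         discard
            |
           (C)
            |
     +-------------+
     |     f2      |
     +-------------+
        |        |
       (B)       |
        |        |
     +-----+     |
     |  g  |     | E
     +-----+     |
      |   |      |
     (X) (A)     |
      |   |      |
     +-------------+
     |     f1      |
     +-------------+
```

A model consists of a state $f_1$ of $X\otimes A\otimes E$ and channels $g:X\otimes A\to B$ and $f_2:B\otimes E\to C$. Any of the systems or boxes may be composite. With maps $R,S,T$ at $X,A,B$, what arrives at $C$ is
$$\Omega(R,S,T)=f_2\Big(\big((T\circ g\circ(R\otimes S))\otimes\mathrm{id}_E\big)(f_1)\Big).$$

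**Proposition 2** (Friend and Kissinger [3, Proposition 3]). *In both the quantum and the classical theory, the interventional channel $R\mapsto\Omega(R,\mathrm{id},\mathrm{id})$ from $X$ to $C$ is identifiable.*

*Proof.* The map $\Omega$ is linear in each argument. By Proposition 1, it is therefore enough to compute, for arbitrary pure states, the number
$$W=\operatorname{tr}\big[c\;\Omega([x\to x'],[a\to a'],[b\to b'])\big].$$

Put $v=x\otimes a$ and $v'=x'\otimes a'$. Let $p(v)$ be the probability of finding $v$, and let $e_v$ be the state in which this leaves $E$. That is, $\operatorname{tr}_{XA}[(v\otimes 1)f_1]=p(v)\,e_v$. The first two cuts turn $f_1$ into $p(v)\,v'\otimes e_v$, so
$$W=p(v)\cdot\operatorname{tr}[b\,g(v')]\cdot\operatorname{tr}[c\,f_2(b'\otimes e_v)].\tag{1}$$

When $v'=v$ and $b'=b$, the left side is $P(v,b,c)$. Since $f_2$ and $g$ preserve trace, the third factor sums to one as $c$ runs over a basis, and the second sums to one as $b$ does. Thus (1) without primes is the chain rule for $P$, and its factors are $P(v)$, $P(b\mid v)$, and $P(c\mid v,b)$. These conditionals exist by positivity. This identifies each factor at all values of its arguments, so we may restore the primes:
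$$W=P(v)\;P(b\mid v')\;P(c\mid v,b').\tag{2}$$
The right side is computed from observational data. ∎

The expansions in Proposition 1 are finite and do not depend on the model. Hence the probability of an outcome under any given intervention is a fixed finite linear combination of the products (2).

Taking $A$ trivial gives the front-door criterion of [3, Proposition 2]. In that case, setting $X$ to $x'$ is the map $\sum_x[x\to x']$, summed over a basis. Classically we also have $\mathrm{id}_B=\sum_b[b\to b]$, and (2) sums to Pearl's formula
$$P(c\mid \mathrm{do}(x'))=\sum_b P(b\mid x')\sum_x P(x)\,P(c\mid x,b).$$

## 5 A more general case of many interventions

Restoring the primes was possible because no factor of (1) involves both the state found and the state prepared at a single locus. This property can be read from the shape of a circuit. With its loci left open, a circuit falls into connected *components*. The wire arriving at a locus is an output of some component, and the wire leaving it is an input of some component. In Section 4, one component is $g$ and another consists of $f_1$ and $f_2$.

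Components play the role of the c-components of Tian and Pearl [10], and the classical case of the next result is a form of their factorization. A quantum extension along these lines was anticipated, without proof, in the conclusion of [3].

**Proposition 3.** *Suppose that, at every locus, the arriving and leaving wires lie in different components. Then $P$ determines the value of the circuit for all maps at the loci, and hence every interventional channel. This holds for positive classical models and for all quantum models, positive or not.*

*Proof.* Number the loci $1,\dots,n$ so that no directed path leads from a later locus to an earlier one. Let $K_k$ be the component containing the wire arriving at locus $k$. By Proposition 1, it is enough to find the value $W(s,t)$ of the circuit with $[s_j\to t_j]$ at each locus $j$.

This value is a product over components. Each component contributes the probability of the outcomes $s_j$ at its outputs when the states $t_j$ are fed to its inputs. Applying the chain rule within each component gives
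$$W(s,t)=\prod_{k=1}^n q_k(s,t),$$
where $q_k$ is the probability of $s_k$ conditional on the earlier outcomes of $K_k$. We take $q_k$ uniform if the condition has probability zero.

Apart from $s_k$, the factor $q_k$ depends only on those $s_j$ and $t_j$ that are attached to $K_k$ and have $j<k$. Indeed, an input $t_j$ with $j\ge k$ has no directed path to the first $k$ loci. Once the later outputs are discarded, trace preservation removes every box downstream of that input and leaves $\operatorname{tr}t_j=1$.

Each $q_k$ sums to one as $s_k$ runs over a basis. Setting $s=t=r$ and summing over $r_n,r_{n-1},\dots$ in turn therefore shows that
$$q_k(r,r)=P(r_k\mid r_1,\dots,r_{k-1})$$
whenever the right side is defined.

Now define a tuple $r^k$ by putting $r^k_j=t_j$ if the wire leaving locus $j$ lies in $K_k$, and $r^k_j=s_j$ otherwise. By hypothesis, replacing $(s,t)$ with $(r^k,r^k)$ changes none of the variables attached to $K_k$. Hence
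$$W(s,t)=\prod_{k=1}^n P\big(s_k\mid r^k_1,\dots,r^k_{k-1}\big)\tag{3}$$
whenever $\prod_k P(r^k)\neq0$. This settles the case of positive models.

For an arbitrary quantum model, write $s_j=|\sigma_j\rangle\langle\sigma_j|$ and $t_j=|\tau_j\rangle\langle\tau_j|$. Each $P(r^k)$ is a polynomial in the real and imaginary parts of these vectors, homogeneous in each vector. It is not the zero polynomial, because $r^k$ ranges over all tuples of pure states and $P$ sums to one over bases. The product $\prod_kP(r^k)$ is therefore a non-zero polynomial, and by homogeneity it is non-zero on a dense set of tuples of unit vectors. Equation (3) determines $W$ on that set, and continuity determines it everywhere. ∎

Positivity cannot simply be dropped in the classical case. In the circuit of Section 4, take $A$ and $E$ trivial, $f_2$ the identity, and $f_1$ a point distribution. The data then say nothing about the action of $g$ on the other values of $X$, although the interventional channel depends on it.

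## 6 Conclusion

The identification theorem of Friend and Kissinger follows from the chain rule and the fact that cuts span. The quantities in their proof can still be seen in (2): $P(b\mid v')$ is a generalized matrix element of $g$, and $P(v)P(c\mid v,b')$ is one of the surrounding comb. Here a single factorization supplies both, and Proposition 1, a dual form of local tomography, does the work of both reconstruction and composition.

Because no intermediate process has to be assembled, the argument extends to any number of loci. Proposition 3 gives only a sufficient condition, and we do not characterize the circuits in which a particular quantum interventional channel is identifiable.
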